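\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Amf}{\mathfrak{A}}
\newcommand{\Bmf}{\mathfrak{B}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Mmc}{\mathcal{M}}
\newcommand{\Wmc}{\mathcal{W}}
\newcommand{\mn}[1]{\mathsf{#1}}
\newcommand{\CP}{\mn{CP}}
\newcommand{\tower}{\mn{tower}}
\newcommand{\bag}{\mn{bag}}
\newcommand{\Tower}{\textup{\textsc{Tower}}}
\newcommand{\Exp}{\textup{\textsc{Exp}}}

\title{Circumscription in the Guarded Fragment:\\
A Short Proof of Tower-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lutz and Mani\`ere proved that circumscribed consequence in the guarded
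fragment GF is \Tower-complete when only unary predicates are minimized
or fixed. They also showed that querying with unions of conjunctive
queries is then \Tower-complete in combined complexity, and that its data
complexity is elementary but can be $k$-\Exp-hard for every $k$. We give
a short, self-contained proof of these results. All upper bounds come
from one finite model construction, which is verified by eliminating
variables one at a time. The lower bounds come from nine schemes of
guarded existential rules that treat counters and Turing machines alike.
Under the same restriction to unary predicates, the proof also answers
two of their questions: circumscribed querying in GF is finitely
controllable, and circumscribed consequence in the guarded negation
fragment is decidable.
\end{abstract}

\section{Introduction}

Circumscription makes a logic non-monotonic by discarding the models in
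which selected predicates could be made smaller. Several expressive
description logics stay decidable under this semantics, provided that
only unary predicates are minimized or fixed \citep{BLW}. We adopt this
restriction throughout.

\citet{LM} moved from description logics to larger fragments of
first-order logic. Their central result concerns the guarded fragment GF
\citep{ANB,Gr}, where circumscription raises the complexity of
consequence from 2-\Exp{} to \Tower. Querying circumscribed GF knowledge
bases is \Tower-complete as well, both for atomic queries (AQs) and for
unions of conjunctive queries (UCQs). Its data complexity is elementary
for each fixed ontology, circumscription pattern and query. Yet for every
$k$ it can be $k$-\Exp-hard, even with guarded existential rules, an AQ,
and no fixed predicates. The question behind this paper is:
\emph{How much machinery do these results need?}

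The original proof has three substantial parts. For consequence, it
passes to Scott normal form and reworks the Rosati cover \citep{Ro,BGO}
so that a chosen set of elements is left intact. For querying, it adds a
separate argument involving a core lemma, small reference models, and the
elimination of mosaics that carry partial query matches. For hardness, it
builds a stack of counters and then simulates an alternating Turing
machine with a second set of rules. The simple probabilistic construction
of finite models for GF due to \citet{Fi} offers an alternative to the
Rosati cover in the first part. It does not address conjunctive queries,
however, and would leave the other two parts in place.

We replace the first two parts by a single argument
(Section~\ref{sec:upper}). We unravel a model and identify nodes that
look alike together with their ancestors up to a bounded depth. The point
is what `alike' means: we compare \emph{all} short first-order formulas,
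guarded or not, evaluated in the original model. An induction on the
number of variables then shows that a short conjunction is satisfiable in
the original model whenever its conjuncts have local solutions that agree
in the quotient (Lemma~\ref{lem:glue}). This one lemma handles negated
atoms, universal quantifiers and negated queries. We need no normal form,
no mosaics, and no known finite model or decidability theorem.

For the lower bounds (Section~\ref{sec:lower}), we view both a counter
and a computation as a sequence of cyclic words that is constrained by
local windows, as in the Cook--Levin theorem. One set of rules and one
correctness argument then serve for both.

The upper bound argument gives more than was asked of it. It produces
finite countermodels also for UCQs, and it applies to the guarded
negation fragment \citep{BCS}. This settles two problems left open by
\citet{LM}.

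Several ingredients are borrowed. From \citet{LM} we keep the idea of
preserving the elements of rare types, the transfer of minimality by
cloning, and the plan of the lower bound: stacked counters, error
predicates interleaved in the preference order, and walks along minimized
sets. Quotients of the chase that compare ancestors up to a bounded depth
are due to \citet{GM}, who obtain from them, among other things, finite
controllability for guarded rules. They are closely related to the
truncated terms of the Rosati cover, whose superscripts play the role of
our colours. Similar colourings underlie the restricted homomorphism
dualities of \citet{NO}. Our contribution is Lemma~\ref{lem:glue}, its
use for all upper bounds at once, and the uniform hardness encoding. We
do not revisit the results of \citet{LM} on two-variable logics, nor
their \Exp{} lower bound for a single minimized predicate.

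\section{Preliminaries}

First-order (FO) formulas may use equality and constants, but no other
function symbols. The primitives are $\neg$, $\wedge$ and $\exists$,
while $\vee$, $\rightarrow$ and $\forall$ are abbreviations. The
\emph{size} $\|\theta\|$ of a formula is its number of symbols in prefix
notation, where $\exists x$ counts as one symbol. Structures $\Amf,\Bmf$
have universes $A,B$ and interpret the finitely many symbols of the
instance at hand. An \emph{assignment for} $\theta$ is a map $s$ defined
on the free variables of $\theta$, and we write $\Amf\models\theta[s]$
for satisfaction. Juxtaposition of maps denotes composition.

\medskip\noindent
{\bf Guarded formulas.}
A \emph{guarded conjunct} has the form $\alpha\wedge\theta$, where the
\emph{guard} $\alpha$ is a relational or equality atom that contains all
free variables of $\theta$. Let GQ be the least set of formulas that
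contains all atoms, is closed under $\neg$ and $\wedge$, and contains
\begin{equation}
  \exists\bar y\,(\beta_1\wedge\dots\wedge\beta_m)
  \tag{$\dagger$}
\end{equation}
whenever $\bar y$ is non-empty and the $\beta_i$ are guarded conjuncts in
GQ. The guarded fragment GF is obtained by requiring $m=1$. A \emph{UCQ}
is a disjunction of existentially closed conjunctions of relational
atoms, possibly with constants, and an \emph{AQ} is a ground relational
atom. Writing each atom $\alpha$ as $\alpha\wedge\alpha$ turns a UCQ into
a GQ sentence. Thus GQ lets us treat GF and queries together.

\medskip\noindent
{\bf Circumscription.}
A \emph{circumscription pattern} $\CP=({\prec},\mn M,\mn F,\mn V)$ splits
the unary predicates into minimized, fixed and varying ones, and gives a
strict partial order $\prec$ on $\mn M$. The sets $\mn M$ and $\mn F$ are
finite and listed in the input. All other predicates vary. We write
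$\Bmf<_\CP\Amf$ if the two structures have the same universe, agree on
the constants and on $\mn F$, and
\begin{itemize}
\item each $P\in\mn M$ with $P^\Bmf\not\subseteq P^\Amf$ is preceded by
  some $Q\prec P$ with $Q^\Bmf\subsetneq Q^\Amf$;
\item some $P\in\mn M$ has $P^\Bmf\subsetneq P^\Amf$ while
  $Q^\Bmf=Q^\Amf$ for all $Q\prec P$.
\end{itemize}
For a linear order $\prec$, the two items say that the structures differ
on $\mn M$ and that the first predicate on which they differ shrinks
strictly from $\Amf$ to $\Bmf$.

\medskip\noindent
{\bf Consequence and querying.}
A \emph{database} $D$ consists of finitely many ground relational atoms.
A \emph{model} of $(\phi,D)$ satisfies the sentence $\phi$ and the atoms
of $D$, and interprets each constant of $D$ as itself. It is
\emph{$\CP$-minimal} if no model of $(\phi,D)$ lies below it in $<_\CP$.
A \emph{countermodel} is a $\CP$-minimal model of $(\phi,D)$ that
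falsifies a given sentence $\psi$, and $(\phi,D)\models_\CP\psi$ means
that there is none.

\emph{Circumscribed consequence} in GF asks whether this holds, for
$\phi,\psi$ in GF and $D=\emptyset$. In \emph{circumscribed querying},
$\phi$ is the conjunction of a finite set $\Omc$ of GF sentences, the
\emph{ontology}, and $\psi$ is a query. Combined complexity takes
everything as input, and data complexity takes only $D$. We also consider
ontologies of \emph{guarded existential rules}. These are universally
closed implications $\mathit{body}\rightarrow\exists\bar z\,\mathit{head}$
between conjunctions of relational atoms, in which one body atom contains
all body variables.

\medskip\noindent
{\bf Complexity.}
Let $\tower(0,n)=n$ and $\tower(k+1,n)=2^{\tower(k,n)}$. The class
$k$-\Exp{} allows time $\tower(k,p(n))$ for a polynomial $p$, and
\Tower{} allows space $\tower(f(n),1)$ for an elementary function~$f$.
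Hardness for \Tower{} refers to elementary reductions
\citep{Sch}.\footnote{\citet{LM} speak of logspace reductions. By the
space hierarchy theorem, no problem in \Tower{} is logspace-hard for the
whole class, so we read this as referring to the word problem in which
the height of the tower is given in unary. Our reduction is logspace in
that sense.}

\section{Upper Bounds}
\label{sec:upper}

We first construct finite models that preserve a prescribed finite part
of a given model. We then choose this part so that minimality is
preserved too.

\subsection{Finite Models}

For a finite set $\Sigma$ of unary predicates, the \emph{$\Sigma$-type}
of an element is the set of predicates in $\Sigma$ that it satisfies.

\begin{proposition}
\label{prop:finite}
Let $\Amf$ be a model of a GQ sentence $\vartheta$, let $\Sigma$ be a
finite set of unary predicates, and let $\Delta\subseteq A$ be a finite
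set that contains the values of all constants. Let
$n\geq\max(3,\|\vartheta\|+|\Sigma|)$ and $d=|\Delta|+n$. Then
$\vartheta$ has a model $\Bmf$ with $\Delta\subseteq B$ such that
\begin{enumerate}
\item $\Amf$ and $\Bmf$ agree on all constants and on all atoms over
  $\Delta$;
\item the same $\Sigma$-types are realized in $A\setminus\Delta$ and in
  $B\setminus\Delta$;
\item $|B\setminus\Delta|\leq 2^{d^{16n}}$.
\end{enumerate}
\end{proposition}

For the proof, regard each element of $\Delta$ as a constant that denotes
itself. Replace each constant of $\vartheta$ by its value, and assume
that the variables of $\vartheta$ are among $x_1,\dots,x_n$. All formulas
in this subsection use only these constants and variables, equality, and
the at most $n$ predicates from $\vartheta$ and $\Sigma$. Such an FO
formula is \emph{short} if it has size at most $4n$.

\medskip\noindent
{\bf The unravelling.}
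We generate \emph{nodes}, sets of nodes called \emph{cliques}, and a map
$\pi$ from nodes to $A\setminus\Delta$, in $\omega$ stages. Initially,
$\emptyset$ is the only clique. For each clique $K$ with $|K|<n$ and each
$a\in A\setminus(\Delta\cup\pi(K))$, we create a node $u=(a,K)$ with
$\pi(u)=a$. The members of $K$ are the \emph{parents} of $u$. We put
$\bag(u)=K\cup\{u\}$ and declare all subsets of $\bag(u)$ to be cliques.
Then $\pi$ is injective on every clique, and the following hold.
\begin{description}
\item[\normalfont(C1)] If $K$ is a clique and
  $\pi(K)\subseteq X\subseteq A\setminus\Delta$ with $|X|\leq n$, then
  some clique $K'\supseteq K$ has $\pi(K')=X$.
\item[\normalfont(C2)] Every non-empty clique $K$ has a member $u$ with
  $K\subseteq\bag(u)$.
\end{description}
For (C1), add the missing elements one by one. For (C2), take a node $u$
of earliest stage with $K\subseteq\bag(u)$. If $u\notin K$, then $K$
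consists of parents of $u$ and so lies in the bag of an earlier node.

At most $\sum_{i=1}^n(n-1)^i<n^n$ nodes can be reached from a given node
by $1$ to $n$ parent steps. Proceeding stage by stage, we can therefore
colour the nodes with $n^n$ colours so that
\begin{description}
\item[\normalfont(C3)] no node has the same colour as a node reached from
  it by $1$ to $n$ parent steps.
\end{description}
By (C2), a two-element clique consists of a node and one of its parents.
Hence the members of any clique have distinct colours. We call an
assignment \emph{local} if its range is a clique.

\medskip\noindent
{\bf Comparing nodes.}
Let $u\sim_0v$ if $u$ and $v$ have the same colour. Let $u\sim_{k+1}v$ if
they have the same colour and there is a bijection
$\iota:\bag(u)\rightarrow\bag(v)$ such that
\begin{itemize}
\item $\iota(w)\sim_k w$ for all $w\in\bag(u)$, and
\item $\Amf\models\theta[\pi s]$ iff $\Amf\models\theta[\pi\iota s]$, for
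  all short $\theta$ and all assignments $s$ for $\theta$ into $\bag(u)$.
\end{itemize}
These are equivalence relations. Since $\iota$ preserves colours, it maps
$u$ to $v$ and the parents of $u$ to those of $v$. In particular,
$\sim_{k+1}$ refines $\sim_k$.

The next lemma is the heart of the proof.

\begin{lemma}
\label{lem:glue}
Let $\theta_1\wedge\dots\wedge\theta_m$ be an FO formula with at most
$k\leq n$ free variables whose existential closure is short. For each
$i$, let $s_i$ be a local assignment for $\theta_i$ with
$\Amf\models\theta_i[\pi s_i]$. If $s_i(x)\sim_k s_j(x)$ whenever both
are defined, then $\theta_1\wedge\dots\wedge\theta_m$ is satisfiable in
$\Amf$.
\end{lemma}

\begin{proof}
We use induction on $k$. Without free variables there is nothing to
prove. Otherwise, let $[x]$ be the $\sim_k$-class that contains the
values $s_i(x)$ of the free variable $x$. Draw an edge $x\rightarrow y$
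if some node in $[x]$ has a parent in $[y]$.

This graph is acyclic. Otherwise there is a cycle
$z_0\rightarrow\dots\rightarrow z_\ell=z_0$ with $1\leq\ell\leq k$. Take
$u_0\in[z_0]$. If $j<\ell$ and $u_j$ is $\sim_{k-j}$-equivalent to the
nodes in $[z_j]$, then by definition of $\sim_{k-j}$ it has a parent
$u_{j+1}$ that is $\sim_{k-j-1}$-equivalent to the nodes in $[z_{j+1}]$.
We reach a node $u_\ell$ with the colour of $u_0$, contradicting (C3).

So some variable $x$ has no incoming edge. Fix $u\in[x]$, and let $J$ be
the set of all $i$ such that $x$ is free in $\theta_i$. Consider
$i\in J$. By (C2), the range of $s_i$ lies in $\bag(s_i(y))$ for some
$y$. As there is no edge $y\rightarrow x$, the node $s_i(x)$ is not a
parent of $s_i(y)$, so it equals $s_i(y)$. We may thus compose $s_i$ with
the bijection that witnesses $s_i(x)\sim_k u$. This gives an assignment
$s_i'$ into $\bag(u)$ with $\Amf\models\theta_i[\pi s_i']$ and
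$s_i'(z)\sim_{k-1}s_i(z)$ for all $z$ in its domain.

The nodes in $\bag(u)$ have distinct colours, so the assignments $s_i'$
agree on shared variables. Their union, with $x$ removed from its domain,
is a local assignment $s$ for
\[
  \theta=\exists x\bigwedge_{i\in J}\theta_i
\]
with $\Amf\models\theta[\pi s]$. Replace the pairs $(\theta_i,s_i)$,
$i\in J$, by $(\theta,s)$. The new conjunction has one free variable
less, and its assignments agree up to $\sim_{k-1}$. Its existential
closure is equivalent to the old one and has the same size. The induction
hypothesis applies.
\end{proof}

\noindent
{\bf The quotient.}
Let $h$ map each node to its $\sim_n$-class, and extend both $h$ and
$\pi$ by the identity on $\Delta$. The universe of $\Bmf$ is the disjoint
union of $\Delta$ and the set of $\sim_n$-classes. Constants are
interpreted as in $\Amf$, and for every predicate $R$ we set
\[
  R^\Bmf=\{h(\bar u)\mid \bar u\text{ is a tuple over }K\cup\Delta
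  \text{ for some clique }K,\text{ and }\pi(\bar u)\in R^\Amf\}.
\]
Both $h$ and $\pi$ are injective on each set $K\cup\Delta$. It follows
that
\begin{description}
\item[\normalfont(C4)] if an atom $\alpha$ holds in $\Bmf$ under an
  assignment $r$ into $B\setminus\Delta$, then $r=hs$ for some local $s$
  with $\Amf\models\alpha[\pi s]$.
\end{description}
For relational atoms, $s$ is read off from the tuple $\bar u$ in the
definition of $R^\Bmf$. For equalities, $r$ takes at most one value, and
we may choose any node in that class.

\begin{lemma}
\label{lem:truth}
Let $\theta$ be a GQ formula of size at most $n$ and $s$ a local
assignment for $\theta$. Then $\Amf\models\theta[\pi s]$ iff
$\Bmf\models\theta[hs]$.
\end{lemma}

\begin{proof}
We use induction on $\|\theta\|$. Lemma~\ref{lem:glue} will be applied
with $k=n$, to conjunctions whose existential closure has size at most
$3n+2\leq4n$.

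Equalities are handled by injectivity, and the Boolean cases are
immediate. Let $\theta$ be a relational atom. The `only if' direction
holds by definition of $\Bmf$. If $\Bmf\models\theta[hs]$, then (C4)
gives a local $s'$ with $hs'=hs$ and $\Amf\models\theta[\pi s']$. If we
had $\Amf\models\neg\theta[\pi s]$, then $\theta\wedge\neg\theta$ would
be satisfiable by Lemma~\ref{lem:glue}.

Now let $\theta=\exists\bar y\,(\beta_1\wedge\dots\wedge\beta_m)$ be of
the form $(\dagger)$. In each direction we choose witnesses for $\bar y$
and substitute those that lie in $\Delta$ for their variables. This turns
$\beta_i$ into a guarded conjunct $\beta_i'$ of the same size, and
$\bigwedge_i\beta_i'$ logically implies $\theta$.

Assume $\Amf\models\theta[\pi s]$. There are at most $n$ variables, so by
(C1) we can extend $s$ to a local $s'$ with
$\Amf\models\bigwedge_i\beta_i'[\pi s']$. By induction,
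$\Bmf\models\bigwedge_i\beta_i'[hs']$, and thus $\Bmf\models\theta[hs]$.

Assume $\Bmf\models\theta[hs]$. Then $hs$ extends to an assignment $r$
into $B\setminus\Delta$ that satisfies all $\beta_i'$. By (C4), applied
to the guard of $\beta_i'$, the restriction of $r$ to the free variables
of $\beta_i'$ is $hs_i$ for some local~$s_i$. By induction,
$\Amf\models\beta_i'[\pi s_i]$. If we had $\Amf\models\neg\theta[\pi s]$,
then Lemma~\ref{lem:glue}, applied to $s,s_1,\dots,s_m$, would show that
$\neg\theta\wedge\bigwedge_i\beta_i'$ is satisfiable, which it is not.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Lemma~\ref{lem:truth} with the empty assignment gives
$\Bmf\models\vartheta$. Point~1 holds by definition. For Point~2, note
that $\pi$ and $h$ map the nodes onto $A\setminus\Delta$ and
$B\setminus\Delta$, respectively, and apply Lemma~\ref{lem:truth} to the
atoms $P(x_1)$ with $P\in\Sigma$.

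For Point~3, let $e_k$ be the number of $\sim_k$-classes. Short formulas
are words over at most $3n+|\Delta|+3\leq4d$ symbols, so there are at
most $(4d+1)^{4n}\leq d^{12n}$ of them. List $\bag(u)$ in order of
colour. The $\sim_{k+1}$-class of $u$ is determined by the colour of $u$,
the $\sim_k$-classes along this list, and the truth values in $\Amf$ of
the at most $d^{13n}$ pairs of a short formula and an assignment to list
positions. Hence $e_0\leq n^n$ and
$e_{k+1}\leq n^n\,2^{d^{13n}}(e_k+1)^n$. The numbers
$\ell_k=\log_2(e_k+1)$ therefore satisfy $\ell_0\leq d^{14n}$ and
$\ell_{k+1}\leq d^{14n}+n\ell_k$, so that
$\ell_n\leq n^{n+1}d^{14n}\leq d^{16n}$.
\end{proof}

\subsection{Circumscribed Consequence and Querying}

We now follow the strategy of \citet{LM}. Its cloning step is
conveniently expressed by a surjection. Let $\Bmf$ be a structure and
$f:A\rightarrow B$ a surjection from a set $A$, such that the value of
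each constant has exactly one preimage. Let $f^*\Bmf$ be the structure on
$A$ that interprets each constant by this preimage and each predicate $R$
by
\[
  \{\bar a\mid f(\bar a)\in R^\Bmf
  \text{ and $f$ is injective on the set of entries of }\bar a\}.
\]

\begin{lemma}
\label{lem:clone}
The structures $f^*\Bmf$ and $\Bmf$ satisfy the same GQ sentences.
\end{lemma}

\begin{proof}
Call an assignment $s$ into $A$ \emph{separated} if $f$ is injective on
its range. We show by induction that $f^*\Bmf\models\theta[s]$ iff
$\Bmf\models\theta[fs]$ for separated $s$. This holds for atoms, since
$f$ stays injective when the values of the constants are added to the
range of $s$. The Boolean cases are immediate, so consider $(\dagger)$.
An assignment that satisfies a guard in $f^*\Bmf$ is separated on the
variables of that guard. Thus $f$ maps witnesses in $f^*\Bmf$ to
witnesses in $\Bmf$, by the induction hypothesis for each $\beta_i$.
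Conversely, choose a right inverse $g$ of $f$ with $gfs=s$. All
assignments into the range of $g$ are separated, so $g$ maps witnesses in
$\Bmf$ to witnesses in $f^*\Bmf$.
\end{proof}

\begin{theorem}
\label{thm:small}
Let $\phi,\psi$ be GQ sentences, $D$ a database, and
$\CP=({\prec},\mn M,\mn F,\mn V)$. Let $\Sigma=\mn M\cup\mn F$ and
$n=\|\phi\wedge\neg\psi\|+|\Sigma|$, and let $m$ be the number of
constants in $\phi$, $\psi$ and $D$. If $(\phi,D)\not\models_\CP\psi$,
then there is a countermodel with at most $\tower(2^{|\Sigma|+2},n+m)$
elements.
\end{theorem}

\begin{proof}
Note that $n\geq3$, and put $G(d)=2^{d^{16n}}$. For $d\geq n$ we have
$d+G(d)\leq\tower(2,16d^2+1)\leq\tower(4,d)$.

Let $\Amf$ be a countermodel and $\Delta_0$ the set of values of the
constants. Partition $A\setminus\Delta_0$ by $\Sigma$-type into non-empty
classes $A_1,\dots,A_r$, listed by non-decreasing cardinality. Then
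$r\leq2^{|\Sigma|}$. Let $\Delta_i=\Delta_0\cup A_1\cup\dots\cup A_i$ and
$d_i=|\Delta_i|+n$. Starting from $i=0$, increase $i$ as long as $i<r$
and $|A_{i+1}|\leq G(d_i)$. Throughout, $d_i\leq\tower(4i,n+m)$. If we
reach $i=r$, then $\Amf$ is already small enough.

Otherwise, apply Proposition~\ref{prop:finite} to $\phi\wedge\neg\psi$
and $\Delta_i$. The resulting structure $\Bmf$ falsifies $\psi$ and, by
Point~1, is a model of $(\phi,D)$. It has at most
$d_i+G(d_i)\leq\tower(4r,n+m)$ elements. It remains to show that $\Bmf$
is $\CP$-minimal.

The $\Sigma$-types realized in $B\setminus\Delta_i$ are those of
$A_{i+1},\dots,A_r$, and each of these classes has more than
$G(d_i)\geq|B\setminus\Delta_i|$ elements. So there is a surjection from
$A\setminus\Delta_i$ to $B\setminus\Delta_i$ that preserves
$\Sigma$-types. Extend it by the identity on $\Delta_i$ to
$f:A\rightarrow B$. Suppose that $\Bmf'<_\CP\Bmf$ is a model of
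$(\phi,D)$. Then $\Amf'=f^*\Bmf'$ interprets the constants as $\Amf$
does, and it is a model of $(\phi,D)$ by Lemma~\ref{lem:clone}. For all
$P\in\Sigma$,
\[
  P^{\Amf}=f^{-1}(P^{\Bmf})
  \qquad\text{and}\qquad
  P^{\Amf'}=f^{-1}(P^{\Bmf'}).
\]
Taking preimages under a surjection preserves inclusion and
non-inclusion. Hence $\Amf'<_\CP\Amf$, contradicting the minimality of
$\Amf$.
\end{proof}

The upper bounds now follow by exhaustive search.

\begin{theorem}
\label{thm:upper}
Circumscribed consequence in GF is in \Tower, and so is circumscribed
UCQ-querying in GF in combined complexity. For every fixed GF ontology,
circumscription pattern and UCQ, the data complexity is in $k$-\Exp{} for
some $k$.
\end{theorem}

\begin{proof}
For an input of length $\ell$, the bound in Theorem~\ref{thm:small} is at
most $N=\tower(2^{|\Sigma|+2},O(\ell))$. Enumerate, up to isomorphism,
the models of $(\phi,D)$ with at most $N$ elements that falsify $\psi$.
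Test each for minimality by enumerating all structures on the same
universe. This takes space $N^{O(\ell)}$, and hence time
$\tower(2^{|\Sigma|+2}+O(1),\ell)$. The height of this tower does not
depend on $D$.
\end{proof}

Theorem~\ref{thm:small} also settles the two open problems mentioned in
the introduction. The \emph{guarded negation fragment} is generated from
atoms by $\wedge$, $\vee$, $\exists$, and guarded conjuncts of the form
$\alpha\wedge\neg\theta$. It subsumes the unary negation fragment
\citep{BCS}.

\begin{corollary}
Circumscribed UCQ-querying in GF is finitely controllable: if there is a
countermodel, then there is a finite one. Moreover, circumscribed
consequence between sentences of the guarded negation fragment is in
\Tower.
\end{corollary}

\begin{proof}
The first claim is part of Theorem~\ref{thm:small}. For the second, work
from the inside out, renaming bound variables, distributing $\wedge$ and
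$\exists$ over $\vee$, and pulling $\exists$ out of conjunctions. This
turns a guarded negation formula into a disjunction of existentially
quantified conjunctions of guarded conjuncts, as in the normal form of
\citet{BCS}. The result is an equivalent GQ formula of at most
exponential size, to which the above algorithm applies.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

The matching lower bounds hold in a restricted setting.

\begin{theorem}
\label{thm:lower}
Consider circumscribed AQ-querying with ontologies of guarded existential
rules and without fixed predicates.
\begin{enumerate}
\item The problem is \Tower-hard in combined complexity.
\item For every $k\geq1$, there are an ontology, a pattern and a query
  for which it is $k$-\Exp-hard in data complexity.
\end{enumerate}
\end{theorem}

Let $\Mmc$ be a deterministic one-tape Turing machine that always halts.
We may assume that it starts on cell~$1$, never moves left of that cell,
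and never writes the blank symbol $\Box$. Let $e$ be an input on which it
stays within the first $\tower(\kappa,p(|e|))$ cells, where $\kappa\geq1$
and $p$ is a polynomial. Let the alphabet $\Gamma$ consist of $0$, $1$,
the tape symbols, all pairs of a state and a tape symbol, and a new
letter $\#$. Put
\[
  n=p(|e|)+|e|+|\Gamma|,\qquad N_0=n,\qquad N_k=2^{N_{k-1}-1}.
\]
By induction, $N_k\geq\tower(k,n-2)+2\geq n$. In particular, $\Mmc$ stays
within cells $1,\dots,N_\kappa-1$.

\medskip\noindent
{\bf Rows and windows.}
A \emph{row} of width $N$ is a word $\rho_0\cdots\rho_{N-1}$ over
$\Gamma$ that has $\#$ in position $0$ and nowhere else. Positions are
read modulo $N$. A \emph{window} is a pair
$(a_1a_2a_3,b_1b_2b_3)\in\Gamma^3\times\Gamma^3$. A pair of rows
$(\rho,\rho')$ of the same width \emph{obeys} a set of windows if that
set contains $(\rho_i\rho_{i+1}\rho_{i+2},\rho'_i\rho'_{i+1}\rho'_{i+2})$
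for all $i$. We need two such sets.

The set $\mn{Inc}$ consists of the windows over $\{\#,0,1\}$ that satisfy
the following: if $a_2\neq\#$, then $b_2\neq a_2$ holds exactly when
$a_1=\#$ or $(a_1,b_1)=(1,0)$. This is the carry rule. A pair of rows of
width $N$ obeys $\mn{Inc}$ iff both are binary numerals after the $\#$,
least significant bit first, and the second value is the first plus one
modulo $2^{N-1}$.

Write configurations of $\Mmc$ as rows of width $N_\kappa$, attaching the
state to the scanned symbol, and let halting configurations repeat
forever. The next letter in a position is then a function of the current
letters in that position and its two neighbours. The set $\mn{Run}$
consists of the windows in which $b_2$ is the value of this function on
$a_1a_2a_3$, the letter $a_2$ carries no rejecting state, and $a_1=\Box$
implies $a_2\in\{\Box,\#\}$. Let $w=w_0\cdots w_{n-1}$ be the first $n$
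letters of the initial configuration. Since $w_{n-1}=\Box$, the last
condition forces a row that begins with $w$ to be that configuration.
Therefore:
\begin{description}
\item[\normalfont$(*)$] $\Mmc$ accepts $e$ iff there is an infinite
  sequence of rows of width $N_\kappa$ in which the first row begins with
  $w$ and all consecutive pairs obey $\mn{Run}$.
\end{description}

\noindent
{\bf The reduction.}
We use levels $k=0,\dots,\kappa+1$, each with a unary predicate $L_k$ and
a successor relation $S_k$. Level $0$ is a cycle on constants
$c_0,\dots,c_{n-1}$. For $k\geq1$, each element of level $k$ carries a
row whose positions are the elements of level $k-1$. The atom
$T_{k,a}(x,y)$ says that the row of $x$ has letter $a$ in position $y$.
Successive rows are to obey $\Wmc_k$, where $\Wmc_k=\mn{Inc}$ for
$k\leq\kappa$ and $\Wmc_{\kappa+1}=\mn{Run}$.

Fix a surjection $\lambda:\{0,\dots,n-1\}\rightarrow\Gamma$, say by
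listing $\Gamma$ periodically. The database $D$ consists of
$\mn{root}(c_0)$ and
\begin{align*}
 &S_k(c_i,c_{i+1}) &&\text{for }0\leq k\leq\kappa+1\text{ and }i<n-1,\\
 &\overline S(c_i,c_j) &&\text{for }i,j<n\text{ with }
   j\not\equiv i+1 \pmod n,\\
 &\mn{code}_{\lambda(i)}(c_i),\ T_{\kappa+1,w_i}(c_0,c_i)
   &&\text{for }i<n.
\end{align*}
The ontology $\Omc$ consists of the rules below. Rule~\eqref{r:succ} is
included for $0\leq k\leq\kappa+1$. The others are included for
$1\leq k\leq\kappa+1$, all $a\in\Gamma$, and all windows
$(a_1a_2a_3,b_1b_2b_3)\notin\Wmc_k$. We write $\bar y$ for $y_1,y_2,y_3$,
and commas for conjunction.
\begin{align}
 S_k(x,x') &\rightarrow\exists x''\ S_k(x',x''),\,L_k(x)
   \label{r:succ}\\
 S_0(x,x'),\,\overline S(x,x') &\rightarrow\exists z\ E_1(z)
   \label{r:base}\\
 S_k(x,x') &\rightarrow\exists\bar y\ W_k(x,x',\bar y)
   \label{r:start}\\
 W_k(x,x',\bar y) &\rightarrow\exists y_4\,\exists z\
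   S_{k-1}(y_1,y_2),\,W_k(x,x',y_2,y_3,y_4),\notag\\
   &\hspace{5.2em}\mn{pick}_k(x,y_1,z),\,L_0(z)
   \label{r:slide}\\
 \mn{pick}_k(x,y,z),\,\mn{code}_a(z) &\rightarrow T_{k,a}(x,y)
   \label{r:letter}\\
 \mn{pick}_k(x,y,z),\,\mn{root}(y) &\rightarrow T_{k,\#}(x,y)
   \label{r:mark}\\
 T_{k,\#}(x,y) &\rightarrow\mn{root}(y)
   \label{r:only}\\
 W_k(x,x',\bar y),\,
   \textstyle\bigwedge_{j=1}^3\big(T_{k,a_j}(x,y_j),T_{k,b_j}(x',y_j)\big)
   &\rightarrow\exists z\ E_k(z)
   \label{r:window}\\
 E_k(z) &\rightarrow\mn{root}(z),\,\mn{goal}(z)
   \label{r:error}
\end{align}
The atom $W_k$ slides around level $k-1$ and supplies the guard for each
window, and $E_k$ signals an error. The pattern $\CP$ minimizes
\[
  \mn{root}\prec L_0\prec E_1\prec L_1\prec\dots\prec E_\kappa\prec L_\kappa
\]
and lets all other predicates vary. The query is $\mn{goal}(c_0)$.

In every model of $(\Omc,D)$, Rule~\eqref{r:succ} ensures that both ends
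of an $S_k$-edge lie in $L_k$ and have an $S_k$-successor. In particular,
$L_k$ contains all constants, and an infinite $S_k$-walk starts at $c_0$.
For $0\leq k\leq\kappa$, call a model \emph{$k$-exact} if
$\mn{root}=\{c_0\}$, the predicates $E_1,\dots,E_k$ are empty, and
$|L_j|=N_j$ for all $j\leq k$. The first lemma says what an exact level
forces on the next one.

\begin{lemma}
\label{lem:force}
Let $1\leq k\leq\kappa+1$, and consider a $(k-1)$-exact model in which
$E_k$ is empty.
\begin{enumerate}
\item If $k\leq\kappa$, then $|L_k|\geq N_k$. In case of equality, $S_k$
  is a single directed cycle through $L_k$.
\item If $k=\kappa+1$, then $\Mmc$ accepts $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. The relation $S_{k-1}$ is a single cycle through
$L_{k-1}$. For $k=1$ this follows from Rules~\eqref{r:succ}
and~\eqref{r:base}, and for $k>1$ from the induction hypothesis. List the
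cycle as $v_0,\dots,v_{N-1}$, where $N=N_{k-1}$ and $v_0=c_0$. By the
facts in $D$, we have $v_i=c_i$ for $i<n$.

Let $(u,u')\in S_k$. By Rule~\eqref{r:start}, some atom
$W_k(u,u',\cdot,\cdot,\cdot)$ holds. By Rule~\eqref{r:slide}, applied
repeatedly, its last three arguments are consecutive on the cycle, and
$W_k(u,u',v_i,v_{i+1},v_{i+2})$ holds for all $i$ modulo $N$. Every
element of $L_0$ has a code, so Rules~\eqref{r:slide}
and~\eqref{r:letter} give, for each $i$, a letter $a$ with
$T_{k,a}(u,v_i)$. For $i=0$ we may take $a=\#$ by Rule~\eqref{r:mark},
and for $i\neq0$ we have $a\neq\#$ by Rule~\eqref{r:only}.

For every $u$ with an $S_k$-successor, we can thus choose a row $\rho(u)$
of width $N$ such that $T_{k,\rho(u)_i}(u,v_i)$ holds for all $i$. The
choice need not be unique. If $k=\kappa+1$, the facts in $D$ allow us to
let $\rho(c_0)$ begin with $w$. Since $E_k$ is empty,
Rule~\eqref{r:window} shows that $(\rho(u),\rho(u'))$ obeys $\Wmc_k$ for
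every $(u,u')\in S_k$.

Now follow an infinite $S_k$-walk from $c_0$. If $k=\kappa+1$, then
$\Mmc$ accepts by $(*)$. If $k\leq\kappa$, then the rows on the walk take
all $2^{N-1}=N_k$ values, so $|L_k|\geq N_k$. In case of equality, the
walk covers $L_k$ and distinct elements have distinct values. As every
edge adds one to the value, $S_k$ is a single cycle.
\end{proof}

The second lemma supplies models for comparison.

\begin{lemma}
\label{lem:build}
Let $0\leq k\leq\kappa$. Let $X_0,\dots,X_k$ be subsets of a set $A$,
each containing $c_0,\dots,c_{n-1}$, with $|X_j|=N_j$. Then $(\Omc,D)$
has a $k$-exact model with universe $A$ in which $L_j=X_j$ for all
$j\leq k$. If $k=\kappa$, the set $A$ is countably infinite, and $\Mmc$
accepts $e$, then $\mn{goal}$ can be taken empty.
\end{lemma}

\begin{proof}
Interpret $\mn{root}$, $\overline S$ and the predicates $\mn{code}_a$ as
in $D$, and let $\mn{goal}=\{c_0\}$.

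For $j\leq k$, let $S_j$ be a cycle through $L_j=X_j$ that begins with
$c_0,\dots,c_{n-1}$. For $1\leq j\leq k$, give the elements $u$ along
this cycle the binary rows $\rho(u)$ of width $N_{j-1}$ with values
$0,\dots,N_j-1$. With $v_0=c_0,v_1,\dots$ listing the cycle $S_{j-1}$,
set $E_j=\emptyset$ and
\[
  T_{j,a}=\{(u,v_i)\mid\rho(u)_i=a\},\qquad
  \mn{pick}_j=\{(u,v_i,c_l)\mid\rho(u)_i=\lambda(l)\}.
\]
For $j>k$, let $L_j$, $S_j$ and all $T_{j,a}$ with $a\neq\#$ be total.
Set $E_j=\{c_0\}$, $T_{j,\#}=A\times\{c_0\}$, and
$\mn{pick}_j=A\times A\times\{c_l\}$ for some $l$ with
$\lambda(l)\neq\#$. Finally, for all $j\geq1$, define $W_j(x,x',\bar y)$
by $S_j(x,x')\wedge S_{j-1}(y_1,y_2)\wedge S_{j-1}(y_2,y_3)$.

The body of Rule~\eqref{r:base} is never satisfied. The same holds for
Rule~\eqref{r:window} on levels $j\leq k$, and on higher levels its head
is true. The other rules and the facts hold directly by definition.

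For the last claim, treat level $\kappa+1$ like the lower levels. In
place of a cycle, use an infinite path through $L_{\kappa+1}=A$ that
begins with $c_0,\dots,c_{n-1}$, and label it with the rows from $(*)$.
Then all $E_j$ are empty, so $\mn{goal}$ can be empty too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We claim that $\Mmc$ accepts $e$ iff
$(\Omc,D)\not\models_\CP\mn{goal}(c_0)$.

Assume that $\Mmc$ accepts. By Lemma~\ref{lem:build}, there is a
$\kappa$-exact model $\Amf$ in which $\mn{goal}$ is empty. Suppose that
$\Bmf<_\CP\Amf$ is a model. The first minimized predicate on which they
differ is not $\mn{root}$, $L_0$ or some $E_j$, since these cannot
shrink. So it is some $L_k$ with $1\leq k\leq\kappa$. Then $\Bmf$ is
$(k-1)$-exact, $E_k^\Bmf$ is empty, and $|L_k^\Bmf|<N_k$. This
contradicts Lemma~\ref{lem:force}, so $\Amf$ is a countermodel.

Conversely, let $\Amf$ be a countermodel. By Lemma~\ref{lem:build}, there
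is a $0$-exact model on the same universe, so $\Amf$ is $0$-exact by
minimality. By Rule~\eqref{r:error}, all $E_j^\Amf$ are then empty.
Suppose that $\Amf$ is $(k-1)$-exact, where $1\leq k\leq\kappa$. By
Lemma~\ref{lem:force}, we can choose $X_k\subseteq L_k^\Amf$ of size
$N_k$ that contains the constants. Apply Lemma~\ref{lem:build} to $X_k$
and the sets $X_j=L_j^\Amf$, $j<k$. The resulting model agrees with
$\Amf$ on all minimized predicates before $L_k$, so minimality forces
$L_k^\Amf=X_k$. By induction, $\Amf$ is $\kappa$-exact, and $\Mmc$
accepts by Lemma~\ref{lem:force}. This proves the claim.

The instance is computable in logarithmic space from $e$ and the unary
representation of $\kappa$, and the classes concerned are closed under
complement. For Point~2, let $\kappa=k$ and let $\Mmc$ decide a
$k$-\Exp-complete language. Then only $D$ depends on $e$. For Point~1,
take any language in \Tower. It is decided by a machine with space bound
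$\tower(f(|e|),1)$ for some elementary $f\geq1$, and choosing
$\kappa=f(|e|)$ and $p=1$ gives an elementary reduction.
\end{proof}

\begin{corollary}
Circumscribed consequence in GF is \Tower-complete. So are circumscribed
AQ- and UCQ-querying in GF, in combined complexity.
\end{corollary}

\begin{proof}
Membership is Theorem~\ref{thm:upper}. For hardness, guard each rule head
with an atom that has a fresh varying predicate and contains all head
variables. The rules can now be written as GF sentences. They imply the
old rules, and every model of the old rules expands to a model of the new
ones. So the minimal models are unchanged, apart from the fresh
predicates. For consequence, also conjoin the facts of $D$ and the
inequalities $c_i\neq c_j$ for $i\neq j$. This gives the same models up
to isomorphism.
\end{proof}

\section{Conclusion}

With only unary predicates minimized or fixed, the upper bounds for
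circumscribed GF rest on two properties. Elements can be cloned, and a
model can be made finite, with an elementary size bound, while a
prescribed finite part is kept. Lemma~\ref{lem:glue} yields the second
property for sentences and negated queries together, which is why
querying needs no separate treatment.

A quantitative question remains. The height of the tower in
Theorem~\ref{thm:small} is exponential in the number of minimized and
fixed predicates, whereas our reduction gains one exponential for every
two minimized predicates. What is the true dependence? The related
question of \citet{LM} about the exact complexity with a single minimized
predicate is also not answered here.

\begin{thebibliography}{99}

\bibitem[Andr\'eka et~al.(1998)]{ANB}
Andr\'eka, H.; N\'emeti, I.; and van Benthem, J. 1998.
Modal languages and bounded fragments of predicate logic.
\emph{J. Philos. Log.} 27(3):217--274.

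\bibitem[B\'ar\'any et~al.(2014)]{BGO}
B\'ar\'any, V.; Gottlob, G.; and Otto, M. 2014.
Querying the guarded fragment.
\emph{Log. Methods Comput. Sci.} 10(2).

\bibitem[B\'ar\'any et~al.(2015)]{BCS}
B\'ar\'any, V.; ten Cate, B.; and Segoufin, L. 2015.
Guarded negation.
\emph{J. ACM} 62(3):22:1--22:26.

\bibitem[Bonatti et~al.(2009)]{BLW}
Bonatti, P.~A.; Lutz, C.; and Wolter, F. 2009.
The complexity of circumscription in description logic.
\emph{J. Artif. Intell. Res.} 35:717--773.

\bibitem[Fiuk(2026)]{Fi}
Fiuk, O. 2026.
Random models and the guarded fragment.
arXiv:2601.05247. Conference version in \emph{Proc.\ of STACS}.

\bibitem[Gogacz and Marcinkowski(2013)]{GM}
Gogacz, T., and Marcinkowski, J. 2013.
Converging to the chase -- a tool for finite controllability.
In \emph{Proc.\ of LICS}. Full version: arXiv:1204.3432.

\bibitem[Gr\"adel(1999)]{Gr}
Gr\"adel, E. 1999.
On the restraining power of guards.
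\emph{J. Symb. Log.} 64(4):1719--1742.

\bibitem[Lutz and Mani\`ere(2024)]{LM}
Lutz, C., and Mani\`ere, Q. 2024.
Adding circumscription to decidable fragments of first-order logic:
A complexity rollercoaster.
In \emph{Proc.\ of KR}. Full version: arXiv:2407.20822.

\bibitem[Ne\v{s}et\v{r}il and Ossona de Mendez(2008)]{NO}
Ne\v{s}et\v{r}il, J., and Ossona de Mendez, P. 2008.
Grad and classes with bounded expansion III. Restricted graph
homomorphism dualities.
\emph{Eur. J. Comb.} 29(4):1012--1024.

\bibitem[Rosati(2006)]{Ro}
Rosati, R. 2006.
On the decidability and finite controllability of query processing in
databases with incomplete information.
In \emph{Proc.\ of PODS}, 356--365.

\bibitem[Schmitz(2016)]{Sch}
Schmitz, S. 2016.
Complexity hierarchies beyond elementary.
\emph{ACM Trans. Comput. Theory} 8(1).

\end{thebibliography}

\end{document}
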